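# The worst-case cost of bundle compression in mixed-integer Benders decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Bundle methods for convex problems can work with two cuts, whereas stabilized Benders methods for mixed-integer problems let their bundle grow. This paper shows that, in the worst case, no compression technique can remove this difference at a reasonable cost. For fixed $\varepsilon>0$ and large $m$, we construct mixed-binary linear programs whose master set $Y$ has $2^m$ points, in a dimension polynomial in $m$, and on which the stabilized Benders method stops after $N+O(1)$ iterations. Here $N$ is any integer between the dimension and $|Y|^{\varepsilon/10}$, and the programs have size polynomial in $N$. Every randomized algorithm that accesses the subproblem through values and subgradients, and keeps at most $N/m^2$ bits between calls, needs $|Y|^{1-\varepsilon}$ calls on these programs. This holds even if the algorithm evaluates the subproblem at arbitrary fractional points. For general convex subproblems and a slightly smaller memory, the dimension can be reduced to $O(m^2)$.

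**Keywords** Benders decomposition · bundle compression · mixed-integer programming · oracle complexity · memory lower bounds

## 1 Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) minimizes the convex value function of a subproblem over a master set, by accumulating linearizations of this function. Its instability can be treated with the tools of level bundle methods (Lemaréchal et al, 1995). This was proposed for discrete master sets by (Zaourar and Malick, 2014), and related methods were developed in (van Ackooij et al, 2016; Baena et al, 2020).

One feature of bundle methods was lost in this transfer. On a convex master set, the stored cuts can be compressed into a single aggregate cut, and the number of iterations remains polynomial in the inverse of the relative accuracy (Kiwiel, 1995; Ben-Tal and Nemirovski, 2005). It is observed in (Zaourar and Malick, 2014, Section 3) that this argument breaks down on a discrete set. The method proposed there may discard cuts when its level changes, but must keep all of them in between. This raises the question of whether some other compression could make a small bundle almost as efficient as the full one.

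The known memory lower bounds do not answer it. Following a question of (Woodworth and Srebro, 2019), tradeoffs between memory and oracle calls were proved for continuous convex optimization by (Marsden et al, 2022), and strengthened by (Blanchard et al, 2023; Chen and Peng, 2023; Menart et al, 2026). Much larger gaps are known for continuous feasibility problems at high accuracy (Blanchard, 2024; Yu and Blanchard, 2026). These results necessarily concern small memories: in dimension $n$ and at relative accuracy $\tau$, about $n^2\log^2(1/\tau)$ bits suffice to solve a continuous problem in $O(n\log(1/\tau))$ calls. With integer variables, the exponential lower bounds of (Basu et al, 2023) hold for unlimited memory, so they concern instances that are also hard for the full bundle. Tradeoffs at large memory are known for resolution proofs (Beame et al, 2012), but they apply only to that proof system.

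This paper gives a negative answer in the oracle model. For every constant $C$, we construct mixed-binary linear programs of polynomial size, with $n$ binary variables, such that:

- the stabilized Benders method solves them in polynomially many iterations;
- every first-order algorithm with $n^C$ bits of memory needs $2^{n^{\Omega(1)}}$ oracle calls, almost as many as enumerating the master set.

Apart from its memory, the algorithm is unrestricted. It may aggregate or strengthen cuts, branch, restart, randomize, and solve integer programs for free. The exponent of $n$ is $1/41$ for these linear programs. It becomes $1/2$ if we allow general convex subproblems and master sets without a compact description.

The main difficulty is that the algorithm may call the oracle at fractional points, as branch-and-cut implementations do. For the full bundle to be efficient, each cut must exclude a huge number of binary points. Such a cut then also excludes the convex hull of these points, where a fractional query could recover it after it has been forgotten. We add to the objective a convex *screen*, which is inactive at all points of the master set and makes this recovery too unlikely to be useful.

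The paper is organized as follows. Section 2 presents the model, and Section 3 constructs the hard problems. Section 4 states and proves the main theorem. Section 5 treats general convex subproblems.

## 2 Benders decomposition from a memory point of view

This section fixes the notation and the class of algorithms under study.

### 2.1 Framework

We consider a known set $Y\subseteq\{0,1\}^n$ and the problem

$$\min_{y\in Y} v(y), \tag{1}$$

where $v:\mathbb R^n\to\mathbb R$ is convex. For a mixed-binary linear program, $v$ is the value function of the subproblem:

$$v(y)=\min_x\{\mathbf c^\top x:\ \mathbf Ax+\mathbf By\le \mathbf d\}. \tag{2}$$

The oracle takes any $y\in\mathbb R^n$ and returns $v(y)$ and the whole subdifferential $\partial v(y)$. A lower bound for this oracle therefore holds for every rule that selects a cut from $\partial v(y)$.

### 2.2 The stabilized method with a full bundle

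The method of (Zaourar and Malick, 2014) has parameters $\kappa,\lambda\in(0,1)$. It maintains a stability center of value $v^{\rm up}$, a lower bound $v^{\rm low}$, and the level $v^{\rm lev}=\lambda v^{\rm up}+(1-\lambda)v^{\rm low}$. It computes a point $y\in Y$ closest to the center among those where all stored cuts are at most $v^{\rm lev}$.

If there is no such point, $v^{\rm low}$ is raised to $v^{\rm lev}$. Otherwise the cut at $y$ is stored. The point $y$ becomes the center if $v(y)\le v^{\rm up}-\kappa(v^{\rm up}-v^{\rm lev})$, and the iteration is called null if this test fails.

**Lemma 1 (Full bundle)** *Assume that $v$ has at most $N$ distinct linearizations at points of $Y$, and that no cut is discarded. Then the stabilized method reduces its gap by a factor $\rho\ge2$ within $N+O_{\kappa,\lambda}(\log\rho)$ iterations. The classical Benders method stops within $N+1$ calls.*

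The proofs of Lemmas 1 and 2 are elementary and are given in the Appendix.

### 2.3 Algorithms with bounded memory

We use the usual model; see e.g. (Chen and Peng, 2023). An algorithm with *$S$ bits of memory* has a state in $\{0,1\}^S$, with a fixed initial value. At each step it computes a query from its state, and then a new state from its old state and the oracle's answer. Its output is a point of $Y$ computed from the final state.

These maps are arbitrary. They may depend on the step number and on a random seed independent of $v$. The model covers every oracle-based bundle method whose stored data, written in finite precision, fit in $S$ bits.

## 3 Construction of the hard problems

We fix $\varepsilon\in(0,1)$ and a power of two $m$, assumed large in terms of $\varepsilon$. The points of $Y$ will encode the strings $z\in Z:=\{0,1\}^m$.

**Tests.** Let $\Lambda=16m^2$, and let $p$ be a prime with $m^2\Lambda^4<p\le 2m^2\Lambda^4$. A *seed* is a nonzero element $a\in\mathbb F_p$. The $2m-1$ dyadic intervals of $I_0=\{1,\dots,m\}$ form a binary tree with root $I_0$. For such an interval $I$, define the hash value

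$$h_{a,I}(z)=\sum_{i\in I}z_i\,a^i\in\mathbb F_p .$$

Two strings that differ on $I$ have the same hash value on $I$ for at most $m-1$ seeds.

A *test* is a triple $(a,I,s)$ with $s\in\mathbb F_p$. The set $\mathcal T$ of tests has cardinality $\Theta=p(p-1)(2m-1)$. As in the codes of (Kautz and Singleton, 1964), we associate with $z$ the set of tests

$$\sigma(z)=\{(a,I,s)\in\mathcal T:\ h_{a,I}(z)=s\}.$$

**Master set.** A vector $y$ has one block $y^{a,b}\in\mathbb R^{\mathcal T}$ for each seed $a$ and each $b\in\mathbb F_p$. The dimension is thus $n=p(p-1)\Theta$, which is of order $m^{41}$. We write $\bar y=\sum_b y^{1,b}$, and $u(g)=\sum_{t\in g}u_t$ for $u\in\mathbb R^{\mathcal T}$ and $g\subseteq\mathcal T$.

The encoding $\psi(z)\in\{0,1\}^n$ has block $(a,b)$ equal to the incidence vector of $\sigma(z)$ if $h_{a,I_0}(z)=b$, and equal to zero otherwise. We set $Y=\psi(Z)$.

We relax $Y$ by local distributions, in the manner of (Sherali and Adams, 1990). Let $P$ be the set of vectors $y$ satisfying the following two conditions.

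- (P1) For every seed $a$, we have $\sum_b y^{a,b}=\bar y$.
- (P2) For all seeds $a,a'$, there is a probability distribution $\mu_{a,a'}$ on $Z$ such that, for all $b$ and all tests $t$ with seed $a$ or $a'$,
$$y^{a,b}_t=\mu_{a,a'}\big(h_{a,I_0}(z)=b,\ t\in\sigma(z)\big).$$

In particular, $\bar y_t=\mu_{a,a'}(t\in\sigma(z))$ for these tests.

**Lemma 2 (Master set)** *We have $Y=P\cap\{0,1\}^n$ and $|Y|=2^m$. The set $P$ is the projection of a polytope described by polynomially many variables and constraints, with coefficients in $\{0,\pm1\}$.*

**Random cuts.** Let $N$ be an integer with $n\le N\le2^{\varepsilon m/10}$, and let $k$ be the largest integer with $2m2^k<N$.

Give the rate $k/(p-1)$ to each test on the root interval, and the rate $1/((2m-2)(p-1))$ to every other test. Each set $\sigma(z)$ then has total rate $k+1$. A *pattern* is a pair $c=(g,e)$, with $g\subseteq\mathcal T$ and a label $e\in\{1,\dots,N^3\}$. In a random pattern, each test is independently absent from $g$ with probability $2^{-\text{rate}}$, and the label is uniform and independent of $g$. Let $\nu$ be this probability measure multiplied by $2^{k+1}$.

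The pattern $c$ *excludes* $z$ if $g\cap\sigma(z)=\emptyset$. Let $\Gamma(z)$ be the set of patterns excluding $z$. For $z\ne z'$, the set $\sigma(z')\setminus\sigma(z)$ has rate at least $k-k(m-1)/(p-1)\ge k-1$. Hence, with $\theta=2^{1-k}$,

$$\nu(\Gamma(z))=1,\qquad \nu(\Gamma(z)\cap\Gamma(z'))\le\theta,\qquad 2^{-k}\le\theta\le m^{-2}. \tag{3}$$

There are $J=m-k$ *classes*, and class $j$ has weight $w_j=2-j/m$. The instance is a random set $\mathcal C$ of pairs $(c,j)$, called *cuts*. Each pair is independently absent from $\mathcal C$ with probability $2^{-\nu(c)}$.

Let $R(z)$ be the set of cuts that exclude $z$ and belong to the first class containing such a cut. Let $\omega(z)$ be the weight of that class. If no cut excludes $z$, we call $z$ a *survivor*, and set $R(z)=\emptyset$ and $\omega(z)=0$.

With $\beta=1/(4mp)$ and $\eta=1/(44m^5\Theta p)$, each cut defines the affine function

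$$\ell_{c,j}(y)=w_j-\frac{\beta e}{2N^3}-\frac3\eta\,\bar y(g),\qquad c=(g,e). \tag{4}$$

The labels serve only to break ties.

**Screen.** Define the mass and the fractionality of a block by

$$\pi_{a,b}(y)=\bar y_{(a,I_0,b)},\qquad \varphi_{a,b}(y)=\sum_{i=1}^m\min\big\{y^{a,b}_{(a,\{i\},0)},\ y^{a,b}_{(a,\{i\},a^i)}\big\}.$$

The mass is linear and the fractionality is concave. The following functions are therefore convex:

$$G_{a,b}(y)=\max_{((g,e),j)\in\mathcal C}\big[w_j\pi_{a,b}(y)-2y^{a,b}(g)\big]-16m\Theta\,\varphi_{a,b}(y)-\beta, \tag{5}$$

$$W(y)=\max_a\sum_b\max\{0,G_{a,b}(y)\}. \tag{6}$$

An empty maximum is $-\infty$. At a mixture of a few points $\psi(z)$, some seed places these points in different blocks, and $W$ is close to the average of their values $\omega(z)$. It then hides every cut whose class comes after those at which these strings are first excluded. Terms that hide other terms of a maximum are also used in (Marsden et al, 2022), with a different construction.

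**Objective function.** Distances are measured in the sup norm. The functions (4), (5), (6), and the brackets in (5), are $K$-Lipschitz with $K=3\Theta p/\eta$. We set

$$\varrho=\frac{\beta}{16mK},\qquad K'=K+\frac8\varrho,$$

$$f=\max\Big\{W,\ \max_{(c,j)\in\mathcal C}\ell_{c,j}\Big\},\qquad v(y)=\max\{f(y),\ K'\operatorname{dist}(y,P)-1\}. \tag{7}$$

On $P$ we have $G_{a,b}\le2\pi_{a,b}$ and $\sum_b\pi_{a,b}=1$, so that $0\le f\le2$ there.

## 4 Complexity analysis of algorithms with bounded memory

### 4.1 Complexity result

Throughout, $o(1)$ denotes a quantity tending to zero as $m\to\infty$ for fixed $\varepsilon$, uniformly in $N$ and in the algorithm.

**Theorem 1 (Cost of bundle compression)** *Let $\varepsilon\in(0,1)$, and let $m$ be a sufficiently large power of two. There is a set $Y\subseteq\{0,1\}^n$, with $n=O(m^{41})$ and $|Y|=2^m$, that has a mixed-integer linear description of polynomial size and the following property. For every integer $N$ with $n\le N\le2^{\varepsilon m/10}$, there is a distribution over convex functions $v:\mathbb R^n\to\mathbb R$ such that:*

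*(i) Each $v$ has the form (2), for a rational linear program of size $Nn^{O(1)}$, and is $n^{O(1)}$-Lipschitz. Its minimum on $Y$ is $0$, and its other values on $Y$ lie in $[1,2]$.*

*(ii) Each $v$ is differentiable at all points of $Y$, and has at most $N$ distinct linearizations there. With a full bundle, initial lower bound $0$ and tolerance $1/2$, the stabilized Benders method returns an optimal solution within $N+O_{\kappa,\lambda}(1)$ iterations.*

*(iii) Every randomized algorithm that has at most $N/m^2$ bits of memory, and calls the oracle at most $|Y|^{1-\varepsilon}$ times at arbitrary points of $\mathbb R^n$, returns an optimal solution with probability $o(1)$.*

Taking $N=n^{C+1}$ gives the statement announced in the introduction.

*Remark 1* **(Sharpness)** A cut (4) is described by $O(n)$ bits, so $O(Nn)$ bits suffice to solve these problems with $N+1$ calls. Enumeration solves them with $O(m)$ bits and $|Y|$ calls. Thus dividing the memory of the full bundle by a fixed polynomial in $n$ leaves almost no advantage over enumeration.

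*Remark 2* **(Feasibility cuts)** Consider the problem of finding a point of $Y$ in the polyhedron $\{v\le1/2\}$, with an oracle that separates by linearizing $v$. By (ii), keeping all feasibility cuts solves it within $N$ calls. The lower bound (iii) applies, since this oracle can be simulated from ours.

### 4.2 Proof of the complexity result

We first study $v$ on $Y$. We then show that a fractional query reveals little more than a short list of queries in $Y$. Finally we show that such information is insufficient when the memory is bounded.

**Lemma 3 (Typical instances)** *With probability $1-o(1)$, there are fewer than $N$ cuts, their labels are distinct, and a survivor exists. In this case $v$ vanishes near $\psi(z)$ if $z$ is a survivor. For every other $z$, it coincides near $\psi(z)$ with a single function (4), and $v(\psi(z))\in[1,2]$.*

*Proof* The number of cuts is a sum of independent indicators, with mean at most $J2^{k+1}\ln2<0.7N$. By Chebyshev's inequality, it is less than $N$ with probability $1-o(1)$. The expected number of pairs of cuts with equal labels is at most $N^3(N/N^3)^2=1/N$.

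Each string survives with probability $2^{-J}$. By (3), two distinct strings both survive with probability at most $2^{-2J+m\theta}$. The number $U$ of survivors therefore satisfies

$$\mathbb EU=2^k,\qquad \frac{\operatorname{Var}U}{(\mathbb EU)^2}\le2^{-k}+2^{m\theta}-1=o(1).$$

This proves the first statement.

At $\psi(z)$, the distance term in (7) equals $-1$, and the function (4) of any cut that does not exclude $z$ is negative. If $z$ is a survivor, all the $G_{a,b}$ are negative too, so $v$ vanishes nearby.

Otherwise $W(\psi(z))=\omega(z)-\beta$. The cut of $R(z)$ with the smallest label has value in $[\omega(z)-\beta/2,\omega(z)]\subseteq[1,2]$. It is strictly larger at $\psi(z)$ than every other term of (7). □

Now fix $y\in P$. A test $t$ is *heavy* if $\bar y_t>\eta$. We call $y$ *sparse* if it has at most $\Lambda(p-1)/2$ heavy tests, and *diffuse* otherwise.

Let $z_{a,b}$ be the majority string of block $(a,b)$: its $i$th bit is $1$ exactly when $y^{a,b}_{(a,\{i\},a^i)}>y^{a,b}_{(a,\{i\},0)}$. For every $a'$, a union bound over the bits gives

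$$\mu_{a,a'}\big(h_{a,I_0}(z)=b,\ z\ne z_{a,b}\big)\le\varphi_{a,b}(y).$$

Applying this with the seed $a'$ of each test in a set $g$, we obtain

$$\big|\,y^{a,b}(g)-\pi_{a,b}(y)\,|g\cap\sigma(z_{a,b})|\,\big|\le\Theta\,\varphi_{a,b}(y). \tag{8}$$

The next lemma shows that a sparse point is close to a true mixture of encodings, although $P$ is only a relaxation. It passes errors between overlapping local distributions, as is done in the analysis of no-signaling proofs (Kalai et al, 2014).

**Lemma 4 (Sparse points)** *If $y\in P$ is sparse, there is a seed $a$ such that $\sum_b\varphi_{a,b}(y)\le\zeta:=m^3p\eta$.*

*Proof* We construct lists $L_I\subseteq\{0,1\}^I$ of size at most $\Lambda$, from the leaves to the root. For a leaf, $L_I=\{0,1\}$. For an internal node $I$, let $C_I$ be the product of the lists of its two children, so that $|C_I|\le\Lambda^2$.

Fewer than $m^2\Lambda^4/2\le(p-1)/2$ seeds $a$ make $h_{a,I'}$ non-injective on $C_{I'}$ for some internal node $I'\subseteq I$. By sparsity, at least $(p-1)/2$ seeds have at most $\Lambda$ heavy tests. We can thus choose a seed $a_I$ that has at most $\Lambda$ heavy tests and is injective on all these sets. Define

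$$L_I=\{u\in C_I:\ (a_I,I,h_{a_I,I}(u))\text{ is heavy}\}.$$

Injectivity gives $|L_I|\le\Lambda$.

Consider the errors

$$\delta_I=\max_a\sum_{s\notin h_{a,I}(L_I)}\bar y_{(a,I,s)},$$

which vanish at the leaves. Fix an internal node $I$ and a seed $a$, and draw $z$ from $\mu_{a_I,a}$. Except with probability at most

$$p\eta+\sum_{I'\subsetneq I}\delta_{I'}, \tag{9}$$

the test $(a_I,I,h_{a_I,I}(z))$ is heavy, and $h_{a_I,I'}(z)\in h_{a_I,I'}(L_{I'})$ for all dyadic $I'\subsetneq I$. On this event, injectivity and induction from the leaves give $z_{I'}\in L_{I'}$ for all these $I'$. Hence $z_I\in C_I$, and then $z_I\in L_I$. Since $a$ was arbitrary, $\delta_I$ is at most (9).

Put $E_I=\sum_{I'\subseteq I}\delta_{I'}$. If $I$ has children $I_1$ and $I_2$, we have shown that $E_I\le p\eta+2(E_{I_1}+E_{I_2})$. By induction, $E_I\le(|I|^2-1)p\eta/3$. At the root, (9) is therefore at most $m^2p\eta$.

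Take $a=a_{I_0}$. For each $b$, at most one string of $L_{I_0}$ has hash value $b$. Consequently

$$\varphi_{a,b}(y)\le m\,\mu_{a,a}\big(h_{a,I_0}(z)=b,\ z\notin L_{I_0}\big).$$

Summing over $b$ gives the result. □

A *probe* is a pair $(\mathcal L,\Delta)$, where $\mathcal L$ is a list of strings and $\Delta$ is a set of patterns with $\nu(\Delta)\le2^{-2m}$. Its *reply* consists of the sets $R(z)$ for $z\in\mathcal L$, together with all cuts whose pattern lies in $\Delta$.

We associate with $y\in P$ a probe that does not depend on $\mathcal C$. Its list consists of the strings $z_{a,b}$, of which there are at most $p^2$. If $y$ is sparse, $\Delta$ is empty. If $y$ is diffuse, $\Delta$ is the set of patterns containing no heavy test. In that case the heavy tests have total rate at least $\Lambda/(4m)=4m$, so $\nu(\Delta)\le2^{k+1-4m}\le2^{-2m}$, as required.

**Lemma 5 (Screening)** *For every $y\in P$, the reply to its probe determines $f$ on the ball of radius $\varrho$ around $y$.*

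*Proof* If two $K$-Lipschitz functions differ by at least $\beta/(8m)$ at $y$, their order is preserved on this ball. We use this to discard every term that is not given by the reply.

*Terms of the screen.* We claim that, on the ball, $\max\{0,G_{a,b}\}$ is unchanged when the maximum in (5) is restricted to $R(z_{a,b})$. If $G_{a,b}(y)\le-\beta/2$, both versions vanish on the ball.

Otherwise, write $\pi$ and $\varphi$ for the mass and the fractionality of the block at $y$. The largest bracket in (5) exceeds $\beta/2+16m\Theta\varphi$ and is at most $2\pi$. Hence $\pi\ge\beta/4$ and $2\Theta\varphi\le\pi/(4m)$. By (8), each bracket is within $\pi/(4m)$ of

$$\pi\,\big(w_j-2|g\cap\sigma(z_{a,b})|\big).$$

A cut that does not exclude $z_{a,b}$ thus has a negative bracket, which is more than $\beta/2$ below the largest one. A cut that excludes $z_{a,b}$ but is not in $R(z_{a,b})$ has a bracket at least $\pi/(2m)\ge\beta/(8m)$ below those of $R(z_{a,b})$. This proves the claim, so the reply determines $W$ on the ball.

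*Functions (4).* Let $(c,j)$, with $c=(g,e)$, be a cut absent from the reply. It suffices to show that

$$W(y)\ge\ell_{c,j}(y)+\frac1{4m}. \tag{10}$$

If $\bar y(g)>\eta$, then $\ell_{c,j}(y)\le-1$ and (10) holds. Otherwise $g$ contains no heavy test. Since the cut is absent from the reply, $y$ must be sparse. Take the seed $a$ given by Lemma 4, and let $H$ be the set of $b$ such that $c$ excludes $z_{a,b}$. By (8) and (P1),

$$\sum_{b\notin H}\pi_{a,b}(y)\le\bar y(g)+\Theta\zeta\le\eta+\Theta\zeta .$$

For $b\in H$, the cut $(c,j)$ is not in $R(z_{a,b})$, so $z_{a,b}$ is excluded in an earlier class. Using such an earlier cut in (5), together with (8), gives

$$G_{a,b}(y)\ge(w_j+1/m)\,\pi_{a,b}(y)-(2+16m)\Theta\,\varphi_{a,b}(y)-\beta .$$

Summing over $H$, and using $w_j+1/m\le2$, we get

$$W(y)\ge w_j+\frac1m-2\eta-(4+16m)\Theta\zeta-p\beta\ \ge\ w_j+\frac1m-22m\Theta\zeta-p\beta=w_j+\frac1{4m}.$$

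Since $\ell_{c,j}(y)\le w_j$, this proves (10). □

**Lemma 6 (Simulation of the oracle)** *For each $y\in\mathbb R^n$ there is a probe, independent of $\mathcal C$, whose reply determines $v(y)$ and $\partial v(y)$.*

*Proof* Use the probe of a point of $P$ nearest to $y$, and let $d=\operatorname{dist}(y,P)$. If $d<\varrho/2$, Lemma 5 determines $v$ in a neighborhood of $y$. Otherwise $f(y)\le2+Kd<K'd-1$, so $v$ coincides near $y$ with the known function $K'\operatorname{dist}(\cdot,P)-1$. □

It remains to analyze algorithms that make probes. The next two lemmas use only (3), the distribution of $\mathcal C$, and the bound $k\le\varepsilon m/10$. We set

$$B=\lceil16/\varepsilon\rceil,\qquad A=2^{B-4},\qquad r=\Big\lfloor\frac1{2AB\theta}\Big\rfloor,\qquad q=Ar .$$

A string *passes* a class if no cut of that class excludes it.

**Lemma 7 (Passing further classes)** *Let $0\le j<j'\le J$, and consider a deterministic procedure with unlimited memory that makes at most $2^m$ probes. Let $z^1,z^2,\dots$ be the distinct listed strings that pass classes $1,\dots,j$, in order of appearance. For any fixed set of $s$ indices in $\{1,\dots,q\}$, the probability that the corresponding strings exist and all pass classes $j+1,\dots,j'$ is at most $2^{-s(j'-j)(1-1/B)}$.*

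*Proof* Condition on all classes other than $j+1,\dots,j'$. We uncover the independent presence indicators of these remaining classes as the procedure runs. At each probe, we first uncover those with a pattern in $\Delta$. We then go through the list and, for each new string $z^i$, uncover those with a pattern in $\Gamma(z^i)$.

This information determines all the replies. The indicators not yet uncovered therefore keep their original product distribution.

When $z^i$ is reached, with $i\le q$, the part of $\Gamma(z^i)$ already uncovered has measure at most

$$q\theta+2^m2^{-2m}\le1/B .$$

Given the past, $z^i$ thus passes the $j'-j$ classes with probability at most $2^{-(j'-j)(1-1/B)}$. Multiplying these conditional bounds proves the lemma. □

We now bring in the memory. Splitting a run into intervals, with a union bound over the state at the start of each, is the method of (Borodin and Cook, 1982). We apply it recursively, as (Blanchard, 2024) does with nested periods.

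**Lemma 8 (Probes with bounded memory)** *Consider a deterministic algorithm with $S\le r/2$ bits of memory that makes at most $2^{(1-\varepsilon)m}+1$ probes, each listing at most $q$ strings. It lists a survivor with probability $o(1)$.*

*Proof* Let $L=\lfloor(m-5k)/B\rfloor$. We have

$$2^m\ge A^L\ge2^{(1-3\varepsilon/4)m-B}\ge2^{(1-\varepsilon)m}+1 .$$

Say that a string *reaches depth $i$* if it passes the first $iB$ classes.

Fix $i<L$, a time, and a memory state. The algorithm started at this time in this state is a deterministic procedure. Consider the first $q$ distinct strings it lists that reach depth $i$. By Lemma 7, the probability that at least $r$ of them reach depth $i+1$ is at most

$$\binom qr2^{-r(B-1)}\le\big(3A\,2^{1-B}\big)^r\le2^{-r}.$$

There are at most $m2^m2^S$ choices of depth, time and state. Since $r\ge m^2/(2AB)-1$, the probability that any of these events occurs is $o(1)$. Assume that none does.

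We claim that, for $i\le L$, any interval of at most $A^i$ consecutive probes of the actual run lists at most $q$ distinct strings reaching depth $i$. This holds for $i=0$ by assumption. An interval of length at most $A^{i+1}$ splits into at most $A$ intervals of length at most $A^i$. By induction, each lists at most $q$ strings reaching depth $i$. Applying our assumption to the actual state at its start, we see that fewer than $r$ of them reach depth $i+1$. The total is at most $Ar=q$, which proves the claim.

The whole run therefore lists at most $q$ strings reaching depth $L$. At least $4k$ classes remain after this depth. By Lemma 7, applied to the whole run, the probability that one of the first $q$ such strings is a survivor is at most $q2^{-2k}\le2^{-k}$. □

*Proof (of Theorem 1)* We take the distribution of (7), conditioned on the event of Lemma 3.

The function $v$ is built by maxima and sums from $Nn^{O(1)}$ affine functions and from $\operatorname{dist}(\cdot,P)$. Introducing an epigraph variable for each maximum, and using Lemma 2 for the distance, gives a linear program (2) of size $Nn^{O(1)}$. The Lipschitz constant $K'$ is polynomial in $n$. The other statements in (i) and (ii) follow from Lemmas 3 and 1.

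For (iii), fix the random seed of the algorithm, and add one last query at its output. By Lemma 6, we obtain an algorithm that makes probes and has the same memory. The probe of $\psi(z)$ lists $z$, so a successful run lists a survivor.

Since $\theta\le8m/N$, we have $N/m^2\le r/2$ and $p^2\le q$ for large $m$. Lemma 8 bounds the probability of listing a survivor by $o(1)$. Averaging over the seed, and conditioning on an event of probability $1-o(1)$, preserve this bound. □

## 5 Smaller dimension for general convex subproblems

Most of the dimension in Theorem 1 is spent on obtaining compact linear programs. Without this requirement, a much shorter encoding suffices.

**Theorem 2 (General convex subproblems)** *Let $\varepsilon\in(0,1)$, and let $m$ be sufficiently large. There is a set $Y\subseteq\{0,1\}^n$, with $n=O(m^2/\varepsilon^2)$ and $|Y|=2^m$, that has the following property. For every integer $N$ with $n^2\le N\le2^{\varepsilon m/10}$, there is a distribution over $n^{O(1)}$-Lipschitz convex functions that satisfies statement (ii) of Theorem 1, and statement (iii) for algorithms with at most $N^{1-\varepsilon}/m$ bits of memory.*

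No compact description of $Y$ or $v$ is claimed here. The proof uses the unique recovery of sparse mixtures, familiar from compressed sensing (Donoho and Tanner, 2005).

*Proof* We change the encoding and the screen, and keep the rest of the construction.

*Encoding.* Let $\alpha=\varepsilon/8$ and $D=\lceil2m/\alpha\rceil$. Take independent uniformly random maps $h_1,\dots,h_D$ from $Z$ to a set of size $\lceil12m/\alpha\rceil$. The tests are now the $n=D\lceil12m/\alpha\rceil$ pairs formed by an index and a value, and $\sigma(z)=\{(i,h_i(z)):i\le D\}$.

For a set of $s\le2m$ strings, reveal their $Ds$ tests one by one. Each repeats an earlier one with probability at most $\alpha/6$. So at least $\alpha Ds$ repetitions occur with probability at most $2^{-\alpha Ds}\le2^{-2ms}$. By a union bound, we can fix the maps so that any $s\le2m$ strings cover at least $(1-\alpha)Ds$ tests.

Let $\psi(z)$ be the incidence vector of $\sigma(z)$, and let $\Psi$ be the matrix with these columns. By (Berinde et al, 2008, Theorem 1), this expansion property implies

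$$\|\Psi u\|_1\ge(1-2\alpha)D\|u\|_1\ge\frac D2\|u\|_1 \tag{11}$$

for every $u$ with at most $2m$ nonzero entries. We set $Y=\psi(Z)$, $P=\operatorname{conv}Y$ and $\bar y=y$.

Define $k$ as before, give each test the rate $k/D$, and normalize $\nu$ to total mass $2^k$. Then (3) holds with

$$\theta=2^{-(1-2\alpha)k}\le4mN^{-1+\varepsilon/4}=o(m^{-2}).$$

*Screen.* Take $\beta=1/(16m^2)$, $\eta=1/(40m^2n)$ and $K=3n/\eta$. With $\mu'$ ranging over the probability vectors on $Z$, define the convex $K$-Lipschitz functions

$$\chi_z(y)=\min_{\mu'}\{\mu'_z+4\|y-\Psi\mu'\|_1\},\qquad W(y)=\max_{H\subseteq Z,\ |H|\le2m}\ \sum_{z\in H}\omega(z)\,(\chi_z(y)-\beta).$$

For each $y\in P$, fix a probability vector $\mu$ with $y=\Psi\mu$. Then $\chi_z(y)\le\mu_z$ for all $z$, so $0\le W\le2$ on $P$. Moreover, $W$ vanishes near $\psi(z)$ if $z$ is a survivor, and $W(\psi(z))\le\omega(z)-\beta$ otherwise. The proof of Lemma 3 therefore applies.

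*Probes.* Call $y$ sparse if it has at most $mD$ heavy tests, and define $\Delta$ as before. For diffuse $y$, we have $\nu(\Delta)\le2^{k-km}\le2^{-2m}$.

For sparse $y$, let $Z_y$ be the set of strings all of whose tests are heavy. Expansion gives $|Z_y|<2m$. The probe lists the strings with $\mu_z\ge\beta/2$, together with $Z_y$ if $y$ is sparse. This makes at most $34m^2$ strings.

An unlisted string has $\chi_z\le\beta$ on the ball of radius $\varrho$ around $y$, so the reply determines $W$ there. To obtain Lemma 5, it remains to prove (10) when $y$ is sparse, $y(g)\le\eta$, and the cut is absent from the reply.

Every string outside $Z_y$ has a test that is not heavy. Hence $\mu(Z\setminus Z_y)\le n\eta$. Similarly, $\mu'(Z\setminus Z_y)\le n\eta+\delta$ for any probability vector $\mu'$, where $\delta=\|y-\Psi\mu'\|_1$. Applying (11) to the restriction of $\mu-\mu'$ to $Z_y$ gives

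$$\sum_{z\in Z_y}|\mu_z-\mu'_z|\le\frac2D\big(\delta+D(2n\eta+\delta)\big)\le4n\eta+4\delta .$$

Thus $\chi_z(y)\ge\mu_z-4n\eta$ for all $z\in Z_y$.

The strings of $Z_y$ excluded by the cut have total mass at least $1-(n+1)\eta$. Each has $\omega(z)\ge w_j+1/m$, because the cut is absent from the reply. Taking for $H$ those among them with $\chi_z(y)>\beta$, we get

$$W(y)\ge\Big(w_j+\frac1m\Big)\big(1-(n+1)\eta-2m(4n\eta+\beta)\big)\ge w_j+\frac1{4m},$$

which proves (10).

Lemmas 6, 7 and 8 now apply unchanged. For large $m$, the bound on $\theta$ gives $34m^2\le q$ and $N^{1-\varepsilon}/m\le r/2$. We conclude as in Theorem 1. □

## 6 Conclusion and perspectives

We have shown that the obstacle to bundle compression noticed by (Zaourar and Malick, 2014) cannot be overcome in general by methods that see the subproblem only through values and subgradients. On some mixed-binary linear programs, the full bundle gives polynomially many iterations, while a memory smaller by a polynomial factor forces almost complete enumeration. Evaluating the subproblem at fractional points does not prevent this.

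Our instances are designed for the worst case, and the bounds do not apply to algorithms that read the subproblem data directly. It would be useful to identify structured problems, for instance in network design, on which a small bundle provably suffices. Two theoretical questions also remain. The first is whether the lower bound can be raised to $2^{\Omega(n)}$ with $N$ polynomial in $n$. The second is whether Theorem 1 holds for value functions with polynomially many affine pieces overall: we bound only the number of pieces that are active on $Y$.

## Appendix: proofs of the elementary lemmas

*Proof (of Lemma 1)* At a null iteration, $v(y)>v^{\rm lev}$, while every stored cut is at most $v^{\rm lev}$ at $y$. The returned cut is therefore new, and there are at most $N$ null iterations. Every other iteration multiplies the gap by at most $\max\{1-\lambda,\ 1-\kappa(1-\lambda)\}<1$.

In the classical method, a repeated cut means that the cutting-plane model equals $v$ at its minimizer over $Y$. The gap is then zero. □

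*Proof (of Lemma 2)* The leaf tests of any seed determine the string, so $\psi$ is injective. Point masses show that $Y\subseteq P$.

Conversely, let $y\in P$ be binary. Each $\bar y_t$ is both an integer and a probability. The leaf tests of seed $a$ thus force $\mu_{a,a'}$ to be the point mass at a string that depends only on $a$. Those of seed $a'$ force it to be the point mass at the string associated with $a'$. All these strings therefore equal a single $z$, and (P2) gives $y=\psi(z)$.

We express (P2) by the standard linear description of a dynamic program (Martin et al, 1990). Fix $a$ and $a'$, and give each node $I$ the state $(h_{a,I}(z),h_{a',I}(z))$. Strings correspond exactly to the assignments in which leaf $i$ has state $(0,0)$ or $(a^i,(a')^i)$, and each internal state is the sum of the states of the two children.

For each $b$ and each internal node, introduce a table of nonnegative variables indexed by the possible states of its two children. We impose three conditions:

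- The weights that a table induces on the state of its node equal the corresponding marginal of the parent's table.
- The root table for $b$ is supported on root states with first component $b$.
- The root tables have total mass one.

Every distribution on $Z$ gives such tables. Conversely, sampling from the root downwards turns such tables into a distribution on $Z$ with these marginals. The probabilities in (P2) are sums of table entries, and there are $O(mp^5)$ entries for each pair of seeds. □
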